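# Partial whitening attains the minimax rate in sparse linear models with generically oriented heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a sparse vector in the Gaussian linear model with known noise covariance Γ, by a greedy procedure that filters the residuals with (Γ+ρI)⁻¹. Under a restricted isometry condition on the filtered design, we find the minimax squared error on ℓ_q balls, 0<q≤1, up to constants, provided the effective sparsity is at most a small fraction of the dimension. The rate is an explicit function of the spectrum of Γ, and the procedure attains it adaptively with high probability. The condition holds for every Γ and most subgaussian designs. It also holds for every sufficiently incoherent design and most covariances with any prescribed spectrum. The rate can be polynomially faster than the known rates for unwhitened thresholding. For exactly sparse vectors, with a Gaussian design or a randomly oriented covariance, a log-determinant equation gives the risk up to constant factors in the risk and in the sparsity.

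*Keywords:* high-dimensional linear models, greedy algorithms, heteroscedastic noise, minimax rates.

## 1. Introduction

We work in the linear model

$$Z=\Psi\alpha+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),$$

where the $n\times p$ design $\Psi$ and the positive definite covariance $\Gamma$ are known. The vector $\alpha$ is unknown and sparse, and $p$ may be much larger than $n$. The model includes blurred compressed sensing: observing $F\Psi\alpha$ in white noise, with $F$ invertible, amounts to taking $\Gamma=(F^tF)^{-1}$.

Sparse methods need a well conditioned design, and this creates a dilemma. Multiplying the data by $\Gamma^{-1/2}$ whitens the noise but may ruin the conditioning. Leaving the data alone preserves the conditioning but wastes the directions in which the noise is small.

Giuliani (2016) takes the second course. He adapts the one step greedy procedure of Mougeot et al. (2012), using thresholds weighted by the $\Gamma$-norms of the columns. Under a coherence assumption, he obtains rates on weighted $\ell_q$ balls that depend on the coherence and on the location of the signal. Weighted Lasso estimators are studied by Belloni et al. (2012), Wagener and Dette (2013) and Jiang et al. (2015), and preconditioning by Jia and Rohe (2015). Juditsky and Nemirovski (2020, 2026) choose filters by convex optimization, with risk bounds given by computation.

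Explicit minimax rates are known mainly for white noise (Raskutti et al., 2011; Verzelen, 2012). For white noise and prediction loss, Zhang (2013) treats every design up to a logarithmic factor. Kotekal and Gao (2023) solve the equicorrelated sequence model. We know of no earlier matching bounds on $\ell_q$ balls for an arbitrary noise spectrum.

We show that an intermediate amount of whitening is optimal. Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $\Gamma$, let $0<q\le1$, and let $s_*$ be the smallest integer $s\geq 1$ such that

$$\sum_{i=1}^n\frac{M^2s^{1-2/q}}{M^2s^{1-2/q}+\gamma_i}\le s\log\frac{ep}{s}.\tag{1}$$

Suppose that $s_*/p$ is below a constant and that the partially whitened design has a restricted isometry property up to order $3s_*$. Then the minimax risk on the $\ell_q$ ball of radius $M$ is of order $M^2s_*^{1-2/q}$ (Theorem 3). The isometry property holds with high probability for a subgaussian design and any $\Gamma$. It also holds for any fixed design of coherence at most $1/(24s_*)$ when the eigenvectors of $\Gamma$ are drawn at random (Proposition 1).

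The lower bound comes from Theorem 2, which holds for every pair $(\Psi,\Gamma)$. The upper bound comes from an oracle inequality (Theorem 1). Without whitening, that inequality also gives rates on weighted balls for every $\Gamma$ under a coherence assumption alone, with no coherence term for sufficiently sparse signals. Theorem 4 treats exact sparsity, where the answer is different.

Several ingredients are borrowed. The iteration is that of Blumensath and Davies (2009), with the thresholds of Donoho and Johnstone (1994) and Johnstone and Silverman (1997). The selection rule follows Goldenshluger and Lepski (2011). Ridge-type filters appear in message passing (Ma and Ping, 2017; Rangan et al., 2019) and in models with dense perturbations (Chernozhukov et al., 2017; Ćevid et al., 2020). Kasiviswanathan and Rudelson (2018) derive restricted eigenvalues from stable rank, as Proposition 1 does. The lower bounds use the volume argument behind Carl's inequality (Hinrichs et al., 2016) and channel capacity bounds of the kind used by Wainwright (2009).

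Section 2 fixes notation, Section 3 describes the procedure, Section 4 states the results and Section 5 proves them.

## 2. The setup

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Psi_j$ for the columns of $\Psi$, and $A_{JJ}$ for a principal submatrix. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

For $1\le s\le p$ let $h_s=s\log(ep/s)$. This function is increasing, and

$$h_s\ge\max\{s,\log(ep)\},\qquad h_{Ls}\ge\frac{L}{1+\log L}\,h_s\quad(L\ge1,\ Ls\le p).\tag{2}$$

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Psi^t\Gamma^{-1}\Psi$. We use two effective dimensions,

$$N(\rho)=\sum_{i=1}^n\frac{\rho}{\rho+\gamma_i},\qquad D(\rho)=\sum_i\min\Big(1,\frac{\rho\mu_i}{p}\Big).$$

Thus (1) reads $N(M^2s^{1-2/q})\le h_s$. We set $s_*=\infty$ if no $s\le p$ satisfies it.

### 2.2. Sparsity classes

For $0<q\le 1$ let $B_q(M)=\{\alpha:\sum_j|\alpha_j|^q\le M^q\}$ and

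$$R_q(M)=\inf_{\hat\alpha}\sup_{\alpha\in B_q(M)}\mathbb E\|\hat\alpha-\alpha\|^2.$$

Let $R_0(s)$ be the same risk over $s$-sparse vectors. Risks are always conditional on $(\Psi,\Gamma)$.

If $T$ indexes the $s$ largest entries of $\alpha$ in absolute value, put

$$b_s(\alpha)=\|\alpha_{T^c}\|+s^{-1/2}\|\alpha_{T^c}\|_1,\qquad b_0(\alpha)=\|\alpha\|+\|\alpha\|_1 .$$

The sequence $b_s$ is nonincreasing. On $B_q(M)$ the entries outside $T$ are at most $Ms^{-1/q}$, so

$$b_s\le 2Ms^{1/2-1/q},\qquad b_0\le2M.\tag{3}$$

## 3. The greedy procedure with partial whitening

### 3.1. Intuition

Suppose the current estimate has squared error $\rho$. Through a generic design, this error acts on the residual like extra white noise of variance $\rho$. The covariance to whiten is therefore $\Gamma+\rho I$. The right $\rho$ is the one that equals the error of the resulting estimator.

### 3.2. Weighted iteration with a given filter

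The inputs are an $n\times p$ matrix $H$, an integer $1\le s\le p$ and a number $\lambda\ge0$. Put

$$\sigma_j^2=H_j^t\Gamma H_j,\qquad \varepsilon^2=e^{-\lambda^2/2}\sum_j\sigma_j^2 .$$

Let $\mathsf S$ soft-threshold coordinate $j$ at level $\lambda\sigma_j$, and let $\mathsf K_s$ keep the $s$ largest entries in absolute value. Starting from $a^0=0$, iterate

$$a^{k+1}=\mathsf K_s\,\mathsf S\big(a^k+H^t(Z-\Psi a^k)\big).$$

Return $\hat\alpha=a^k$ for the first $k\ge1$ with $2^{-k}\|a^1\|\le\varepsilon$. Each iteration costs $O(np)$ operations.

We call $H$ **$s$-admissible** if $\|(H^t\Psi-I)_{JJ}\|\le1/4$ whenever $\#J\le3s$.

### 3.3. Choice of the filter

Fix $K\ge1$ and $1\le m\le p$, and let $\mathcal S=\{0\}\cup\{1\le s\le m:Kh_s<n\}$. For nonzero $s\in\mathcal S$ define

$$N(\rho_s)=Kh_s,\qquad W_s=(\Gamma+\rho_sI)^{-1},\qquad H^{(s)}=\frac{W_s\Psi}{\operatorname{tr}W_s}.$$

Let $\hat\alpha_s$ be the output of the iteration with $H=H^{(s)}$ and $\lambda^2=2\log(ep/s)$. Set $\hat\alpha_0=0$ and $\rho_0=0$. Finally, let $\hat s$ minimize over $\mathcal S$ the criterion

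$$\operatorname{crit}(s)=\max_{s'\in\mathcal S,\ s'\ge s}\big(\|\hat\alpha_s-\hat\alpha_{s'}\|-62\sqrt{\rho_{s'}}\big)_++62\sqrt{\rho_s}.$$

The estimator $\hat\alpha_{\hat s}$ uses neither $q$ nor $M$.

## 4. Theoretical results

### 4.1. Rates on weighted ℓ_q balls

**Theorem 1.** *If $H$ is $s$-admissible, then for every $\alpha$ and $\Gamma$, with $T$ as in Section 2.2,*

$$\mathbb E\|\hat\alpha-\alpha\|^2\le C\Big(\sum_{j\in T}\min(\alpha_j^2,\lambda^2\sigma_j^2)+\varepsilon^2+b_s(\alpha)^2\Big).$$

*When $H=\Psi/n$, the same bound holds for $n^{-1}\mathbb E\|\Psi(\hat\alpha-\alpha)\|^2$.*

The ratios between the $\sigma_j$ are unrestricted. Now suppose $\|\Psi_j\|^2=n$ for all $j$, and let $\tau=\max_{j\ne k}|\Psi_j^t\Psi_k|/n$ be the coherence. Put $w_j^2=\max(1,\Psi_j^t\Gamma\Psi_j/n)$.

**Corollary 1.** *Assume $\tau\le1/12$. Take $H=\Psi/n$, $s=\min(p,\lfloor1/(12\tau)\rfloor)$ and $\lambda^2=2\log\sum_jw_j^2$. If $0<q\le1$ and $\sum_jw_j^{2-q}|\alpha_j|^q\le M^q$, then*

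$$\mathbb E\|\hat\alpha-\alpha\|^2\le C\Big(M^q(\lambda^2/n)^{1-q/2}+M^2(24\tau)^{2/q-1}+1/n\Big).$$

*If $\alpha$ is $s$-sparse, the risk is at most $C(1+\lambda^2\sum_{\alpha_j\ne0}w_j^2)/n$.*

For comparison, the one step bound of Mougeot et al. (2012, Theorem 2) for $S$ significant coefficients in white noise is $S\log p/n\vee S\tau^2$, and it needs a bound on $\|\alpha\|_1$. Here the term $S\tau^2$ and that requirement are gone. The next results show that the noise term itself can be far from optimal.

### 4.2. A lower bound for every design and covariance

**Theorem 2.** *For each $q\in(0,1]$ there is $c_q>0$ with the following property. For every $(\Psi,\Gamma)$, every $M>0$ and every integer $1\le s\le e^{-23}p$,*

$$D(M^2s^{1-2/q})\le c_qh_s\quad\Longrightarrow\quad R_q(M)\ge c_qM^2s^{1-2/q}.$$

We have both $D(\rho)\le\rho\operatorname{tr}(\Psi^t\Gamma^{-1}\Psi)/p$ and $D(\rho)\le n$. The first inequality gives trace bounds of the type in Candès and Davenport (2013). The second gives bounds of the order of the Gelfand widths (Foucart et al., 2010). Theorem 2 applies the better of the two to each singular direction separately.

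### 4.3. The minimax rate

**Condition A.** For every nonzero $s\in\mathcal S$, the filter $H^{(s)}$ is $s$-admissible.

**Theorem 3.** *Assume Condition A.*

*(i) For every $\alpha$ and $s\in\mathcal S$, we have $\mathbb E\|\hat\alpha_s-\alpha\|^2\le C(\rho_s+b_s(\alpha)^2)$. With probability at least $1-p^{-2}$,*

$$\|\hat\alpha_{\hat s}-\alpha\|^2\le C\min_{s\in\mathcal S}\big(\rho_s+b_s(\alpha)^2\big).$$

*(ii) Let $0<q\le1$. There are $c_1,c_2,c_3>0$, depending only on $q$ and $K$, such that whenever $s_*\le\min(m,c_1p)$,*

$$c_2\,M^2s_*^{1-2/q}\le R_q(M)\le c_3\,M^2s_*^{1-2/q}.$$

*One of the $\hat\alpha_s$ attains the upper bound. For every $\alpha\in B_q(M)$, the squared error of $\hat\alpha_{\hat s}$ satisfies it with probability at least $1-p^{-2}$.*

We verify Condition A in two models. In both, the spectrum of $\Gamma$ is arbitrary.

- **Model (a).** The design is fixed, and $\|(\Psi^t\Psi/n-I)_{JJ}\|\le1/8$ for $\#J\le3m$. Normalized columns with $\tau\le1/(24m)$ suffice. The covariance is $U\operatorname{diag}(\gamma_i)U^t$, with $U$ uniform on the orthogonal group.
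- **Model (b).** The covariance is fixed. The entries of $\Psi$ are independent and centered, with variance one and subgaussian norm at most $B$. Here $m=p$.

**Proposition 1.** *If $K$ exceeds an absolute constant in Model (a), or a constant depending on $B$ in Model (b), then Condition A holds with probability at least $1-p^{-2}$.*

Since $s_*\le n$ when $n\le p$, Model (b) with $n\le c_1p$ needs no restriction on $M$ or $\Gamma$.

### 4.4. Exactly sparse signals

For $1\le t\le p$ with $t<n$, define $\kappa_t$ by

$$\sum_{i>t}\log(1+\kappa_t/\gamma_i)=h_t .$$

Set $\kappa_0=0$, and $\kappa_t=\infty$ for $t\ge n$.

**Theorem 4.** *Consider Model (a), or Model (b) with Gaussian entries. There is an absolute integer $L$ such that, for each $1\le s\le\min(m,cp)$, with probability at least $1-p^{-2}$,*

$$c\,\kappa_{\lfloor s/L\rfloor}\le R_0(s)\le C\,\kappa_{Ls}.$$

The upper bound is attained by exhaustive search. For white noise, $\kappa_t=\gamma_1(e^{h_t/(n-t)}-1)$, which is the exponential behavior found by Verzelen (2012).

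### 4.5. Discussion

**A polynomial spectrum.** Take a Gaussian design with $p\ge n$, and $\gamma_i=(i/n)^{2\beta}$ with $\beta>1/2$. Constants in this example depend on $\beta$ and $q$. For $0<\rho\le1$,

$$\tfrac12\lfloor n\rho^{1/(2\beta)}\rfloor\le N(\rho)\le\sum_i\log(1+\rho/\gamma_i)\le Cn\rho^{1/(2\beta)}.$$

When $n/\log p$ is large, Theorem 3 therefore gives, with high probability,

$$R_q(1)\asymp\Big(\frac{\log p}{n}\Big)^{\frac{2\beta(2-q)}{2\beta q+2-q}}.$$

The weights $w_j$ are of order one here, so bounds based on them give the strictly smaller exponent $1-q/2$. For $q=1$ the exponent improves from $1/2$ to $2\beta/(2\beta+1)$.

If $L\le s\le cp$ and $h_s\le cn$, Theorems 3(i) and 4 give $R_0(s)\asymp(h_s/n)^{2\beta}$, attained by $\hat\alpha_s$. Unwhitened thresholding gives the bound $h_s/n$. Full whitening would suggest $h_s/\operatorname{tr}\Gamma^{-1}\asymp h_sn^{-2\beta}$, which no estimator attains once $h_s$ is large.

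**Weighted balls.** In either model, if $\operatorname{tr}\Gamma$ exceeds a large multiple of $\|\Gamma\|\log(ep)$, Lemma 2 below shows that the $w_j$ are all comparable with high probability. The weighted ball of Corollary 1 then lies between two ordinary balls of comparable radii, and Theorem 3 applies to them.

**Generic orientation is the most favorable.** If $\|\Psi\|^2\le C_0p$, inequality (7) below gives $D\le2(1+C_0)N$. For such designs the lower bound of Theorem 3(ii) holds for every orientation of $\Gamma$, with constants depending on $q$ and $C_0$.

**The case $q=0$ is different.** Let $k$ eigenvalues of $\Gamma$ tend to zero. They contribute at most $k$ to $N$, which matters in (1) only if $k$ is of order $h_s$. But $\kappa_{Ls}$ tends to zero as soon as $k>Ls$.

**Limitations.** Condition A can fail when eigenvectors of $\Gamma$ are aligned with a few columns of $\Psi$. Corollary 1 and Theorem 2 still apply under their own assumptions, but we do not claim that they match. The procedure also makes several passes over the data, where the one step method makes one.

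## 5. Proofs

### 5.1. Proof of Theorem 1 and Corollary 1

Put $\Delta=H^t\Psi-I$ and $\zeta=H^t\eta$, so that $\zeta_j\sim\mathcal N(0,\sigma_j^2)$. Define

$$A^2=\sum_{j\in T}\min(\alpha_j^2,4\lambda^2\sigma_j^2),\qquad \Xi^2=\max_{\#J\le2s}\sum_{j\in J}(|\zeta_j|-\lambda\sigma_j)_+^2 .$$

For an $s$-sparse vector $a$, let $y=\mathsf S(x)$ and $a^+=\mathsf K_sy$, where

$$x=a+H^t(Z-\Psi a)=\alpha_T+\zeta+\Delta(\alpha_T-a)+(I+\Delta)\alpha_{T^c}.$$

Let $J=T\cup\operatorname{supp}a^+$. Since $a^+$ is a best $s$-sparse approximation of $y_J$, we have $\|a^+-\alpha_T\|\le2\|y_J-\alpha_T\|$. The map $\mathsf S$ is 1-Lipschitz in each coordinate, so we can bound the contributions to $y_J-\alpha_T$ separately.

First, soft thresholding $S_u$ at level $u$ satisfies

$$|S_u(v+z)-v|\le\min(|v|,2u)+(|z|-u)_+ .$$

Indeed, for $|z|\le u$ the value $S_u(v+z)$ lies between $0$ and $v$, and within $2u$ of $v$. The general case follows by clipping $z$. Hence $\|(\mathsf S(\alpha_T+\zeta)-\alpha_T)_J\|\le A+\Xi$.

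Second, admissibility gives $\|(\Delta(\alpha_T-a))_J\|\le\|\alpha_T-a\|/4$.

Third, split $T^c$ into blocks $T_1,T_2,\dots$ of size $s$, by decreasing magnitude. Since $\|\alpha_{T_{l+1}}\|\le s^{-1/2}\|\alpha_{T_l}\|_1$, we have $\sum_l\|\alpha_{T_l}\|\le b_s$. Hence $\|((I+\Delta)\alpha_{T^c})_J\|\le5b_s/4$.

With $E=2(A+\Xi+5b_s/4)$, we have shown

$$\|a^+-\alpha_T\|\le\tfrac12\|a-\alpha_T\|+E.$$

Taking $a=0$ gives $\|\alpha_T\|\le2\|a^1\|+2E$. Iterating,

$$\|a^k-\alpha_T\|\le2^{-k}\|\alpha_T\|+2(1-2^{-k})E\le2^{1-k}\|a^1\|+2E.$$

So for every realization of the noise,

$$\|\hat\alpha-\alpha\|\le2\varepsilon+4A+4\Xi+6b_s.\tag{4}$$

For a standard normal $g$, integrating $\mathbb P(|g|>\lambda+x)\le e^{-\lambda^2/2-x^2/2}$ gives $\mathbb E(|g|-\lambda)_+^2\le2e^{-\lambda^2/2}$. Thus $\mathbb E\Xi^2\le2\varepsilon^2$, which proves the first claim. When $H=\Psi/n$, admissibility gives $\|\Psi(\hat\alpha-\alpha)\|\le\sqrt{5n/4}\,(\|\hat\alpha-\alpha_T\|+b_s)$, which proves the second.

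For the corollary, $\Psi/n$ is $s$-admissible by Gershgorin's theorem. We have $\sigma_j^2\le w_j^2/n$ and $\varepsilon^2\le1/n$. Also

$$\min(\alpha_j^2,\lambda^2w_j^2/n)\le|\alpha_j|^qw_j^{2-q}(\lambda^2/n)^{1-q/2}.$$

Since $w_j\ge1$, the weighted ball lies in $B_q(M)$. Either $s=p$ and $b_s=0$, or $s\ge1/(24\tau)$ and (3) applies. For $s$-sparse $\alpha$ we have $b_s=0$. ∎

### 5.2. Proof of Theorem 2

We write $\mathcal I$ for mutual information.

**Lemma 1.** *Let $1\le s\le e^{-23}p$, and let $S$ be a uniform $s$-subset of $\{1,\dots,p\}$. Let $V$ be a random vector supported in $S$, with $\mathbb E\#\{j:|V_j|\ge1/4\}\ge s/5$. If $\mathbb E\|\hat V-V\|^2\le s/640$, then $\mathcal I(S;\hat V)\ge h_s/20$.*

*Proof.* Put $S_1=\{j:|V_j|\ge1/4\}$ and $J=\{j:|\hat V_j|\ge1/8\}$. Each index in $J\setminus S$ or $S_1\setminus J$ contributes at least $1/64$ to the squared error. Hence $\mathbb E\#(J\cap S)\ge s/10$ and $\mathbb E\#J\le1.1s$.

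Let $f=\log(p/s)\,\#(J\cap S)-\#J$. For a fixed set $J$, the hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963). Therefore

$$\mathbb E_Se^f\le e^{-\#J}(1+\#J/s)^s\le1.$$

The Donsker–Varadhan inequality gives $\mathcal I(S;J)\ge\mathbb Ef\ge(s/10)\log(p/s)-1.1s$. This is at least $h_s/20$ because $\log(p/s)\ge23$. ∎

Put $M'=2^{-1/q}M$, $r=M's^{1/2-1/q}$, $d=D(r^2)$ and $\theta=1/100$. We may assume $\Psi\ne0$, so $d>0$.

After whitening and a rotation, the data are $Y_1=X_1\alpha+\xi_1$ and $Y_2=X_2\alpha+\xi_2$, with independent standard Gaussian noises. Here $X_1$ consists of the $k$ singular directions with $r^2\mu_i>p$, and $X_2$ of the others. Thus

$$k+r^2\|X_2\|_F^2/p=d.$$

Let $V$ have independent random signs on a uniform $s$-subset $S$ and vanish elsewhere, and put $a=rV/\sqrt s$. Then $\|a\|_q=M'$, $\|a\|=r$ and $\mathbb E\|X_2a\|^2\le d$. By Markov's inequality, with probability at least $1-\theta^2$ the vector $a$ belongs to

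$$\Theta=\{v:\ \|v\|_q\le M',\ \|v\|\le r,\ \|X_2v\|^2\le d/\theta^2\}.$$

We now perturb $a$ so that $Y_1$ carries little information, however large $X_1$ is. The set $\Theta$ is symmetric, and $x\Theta+y\Theta\subset(x^q+y^q)^{1/q}\Theta$ for $x,y\ge0$. The same holds for $\Omega=X_1\Theta\subset\mathbb R^k$, which is compact with nonempty interior.

Choose a maximal family $y_1,\dots,y_\ell\in\Omega$ with $y_i-y_j\notin\theta\Omega$ for $i\ne j$. The sets $y_i+2^{-1/q}\theta\Omega$ are disjoint and lie in $2^{1/q}\Omega$. Comparing volumes gives $\ell\le(2^{2/q}/\theta)^k$.

If $a\in\Theta$, maximality provides $v\in\theta\Theta$ such that $X_1(a-v)$ is one of the $y_i$. We then set $\tilde a=a-v$. Otherwise we set $\tilde a=0$. This construction gives

$$\tilde a\in B_q(M),\qquad\mathbb E\|\tilde a-a\|^2\le2\theta^2r^2,\qquad\|X_2\tilde a\|^2\le4d/\theta^2.$$

Moreover $X_1\tilde a$ takes at most $(2^{1+2/q}/\theta)^k$ values.

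Generate the data from $\tilde a$. The two observations are independent given $\tilde a$, so

$$\mathcal I(S;Y_1,Y_2)\le\mathcal I(\tilde a;Y_1)+\mathcal I(\tilde a;Y_2)\le k\log(2^{1+2/q}/\theta)+2d/\theta^2\le C_qd.$$

Since $d\le D(M^2s^{1-2/q})$, the right side is below $h_s/20$ when $c_q$ is small. By Lemma 1, every estimator then has $\mathbb E\|\hat\alpha-a\|^2>r^2/640$. Consequently

$$\mathbb E\|\hat\alpha-\tilde a\|^2\ge r^2/1280-2\theta^2r^2\ge r^2/2000.$$

As $\tilde a\in B_q(M)$, this bounds $R_q(M)$ from below. ∎

### 5.3. Proof of Theorem 3

**Part (i).** Fix a nonzero $s\in\mathcal S$ and write $H=H^{(s)}$. We have $W_s\Gamma W_s\preceq W_s$ and $\operatorname{tr}W_s=Kh_s/\rho_s$, so

$$\operatorname{Cov}(\zeta)\preceq(\rho_s/h_s)\,H^t\Psi.$$

By admissibility, every principal submatrix of $\operatorname{Cov}(\zeta)$ of order at most $3s$ has norm at most $5\rho_s/(4h_s)$. It follows that

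$$A^2\le10\rho_s,\qquad\varepsilon^2\le\rho_s/2,\qquad\mathbb E\Xi^2\le\rho_s.$$

With (4), this proves the bound in expectation. The case $s=0$ is trivial.

As a function of $\Gamma^{-1/2}\eta$, the variable $\Xi$ is Lipschitz with squared constant at most $5\rho_s/(4h_s)$. Gaussian concentration gives $\mathbb P(\Xi>4\sqrt{\rho_s})\le e^{-3h_s}$. By (2),

$$4\sum_{s=1}^pe^{-3h_s}\le p^{-2}.\tag{5}$$

Hence, with probability at least $1-p^{-2}$, (4) yields

$$\|\hat\alpha_s-\alpha\|\le31\sqrt{\rho_s}+6b_s\quad\text{for all }s\in\mathcal S.\tag{6}$$

On this event $\operatorname{crit}(s)\le62\sqrt{\rho_s}+12b_s$, because $\rho_s$ increases and $b_s$ does not. By definition, $\|\hat\alpha_s-\hat\alpha_{s'}\|\le\operatorname{crit}(s)+\operatorname{crit}(s')$ for all $s,s'$. Thus $\|\hat\alpha_{\hat s}-\hat\alpha_s\|\le2\operatorname{crit}(s)$, and (6) concludes.

**Part (ii), upper bound.** Choose an integer $L_1$ with $L_1/(1+\log L_1)\ge K$, and let $s=\lfloor(s_*-1)/L_1\rfloor$. If $s=0$, then $s_*\le L_1$ and $b_0\le2M$ suffices. Otherwise, (2) and the minimality of $s_*$ give

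$$Kh_s\le h_{s_*-1}<N\big(M^2(s_*-1)^{1-2/q}\big)<n.$$

So $s\in\mathcal S$ and $\rho_s\le M^2(s_*-1)^{1-2/q}$. Since $s\ge s_*/(2L_1)$, part (i) and (3) give the claim.

**Part (ii), lower bound.** Let $P$ project onto the eigenvectors of $\Gamma$ with $\gamma_i\le\rho$, and let $k$ be its rank. Then $k\le2N(\rho)$ and $(I-P)\Gamma^{-1}\preceq2(\Gamma+\rho I)^{-1}$. The Eckart–Young theorem gives $\sum_{i>k}\mu_i\le\|(I-P)\Gamma^{-1/2}\Psi\|_F^2$. Hence, for every $\rho>0$,

$$D(\rho)\le2N(\rho)+\frac{2\rho}{p}\operatorname{tr}\big(\Psi^t(\Gamma+\rho I)^{-1}\Psi\big).\tag{7}$$

Put $\rho_*=M^2s_*^{1-2/q}$. We claim that $D(\rho_*)\le5Kh_{s_*}$.

If $Kh_{s_*}\ge n$, this follows from $D\le n$. Otherwise $s_*\in\mathcal S$, and $N(\rho_*)\le h_{s_*}$ implies $\rho_*\le\rho_{s_*}$. Admissibility gives $\Psi_j^tW_{s_*}\Psi_j\le\frac54\operatorname{tr}W_{s_*}$ for all $j$. Inequality (7) at $\rho_{s_*}$ then proves the claim.

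Choose an integer $L_2$ with $c_qL_2/(1+\log L_2)\ge5K$. Put $s=L_2s_*$ and $c_1=e^{-23}/L_2$. By (2),

$$D(M^2s^{1-2/q})\le D(\rho_*)\le c_qh_s,$$

and Theorem 2 applies. ∎

### 5.4. Proof of Proposition 1

Let $u_i$ be the eigenvectors of $\Gamma$. Put $G=\Psi^t\Psi/n$ in Model (a) and $G=I$ in Model (b). In Model (b), constants depend on $B$.

**Lemma 2.** *Let $Q=\sum_iq_iu_iu_i^t$ with deterministic $q_i\ge0$, and let $1\le s\le m$. With probability at least $1-4e^{-3h_s}$, for all $\#J\le3s$,*

$$\big\|(\Psi^tQ\Psi-G\operatorname{tr}Q)_{JJ}\big\|\le C\Big(\sqrt{h_s\|Q\|\operatorname{tr}Q}+h_s\|Q\|\Big).$$

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. Let $z$ have independent, centered, unit variance subgaussian entries, and let $Q\succeq0$ be fixed. Then for $x\ge1$, with probability at least $1-2e^{-x}$,

$$|z^tQz-\operatorname{tr}Q|\le C\big(\sqrt{x\|Q\|\operatorname{tr}Q}+x\|Q\|\big).\tag{8}$$

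Fix a $3s$-sparse unit vector $v$. In Model (b), (8) applies directly to $z=\Psi v$.

In Model (a), $v^t\Psi^tQ\Psi v$ has the law of $(v^tGv)\,n\sum_iq_ig_i^2/\|g\|^2$ with $g$ standard Gaussian, and $v^tGv\le9/8$. For $x\le cn$, apply (8) to the numerator and to $\|g\|^2$, and use $\operatorname{tr}Q\le n\|Q\|$. This bounds $|v^t(\Psi^tQ\Psi-G\operatorname{tr}Q)v|$ by the right side of (8), with a larger $C$ and with probability at least $1-4e^{-x}$. For $x>cn$ the same bound is deterministic, since both terms are at most $2n\|Q\|$.

The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a $1/4$-net of the sphere. Such nets, over all supports of size $\min(3s,p)$, contain at most $e^{3h_s}9^{3s}\le e^{10h_s}$ points. Take $x=13h_s$ and a union bound. ∎

Apply Lemma 2 to $Q=\rho_sW_s$, for which $\|Q\|\le1$ and $\operatorname{tr}Q=Kh_s$. It gives

$$\|((H^{(s)})^t\Psi-G)_{JJ}\|\le C(K^{-1/2}+K^{-1})\le1/8$$

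for large $K$. Since $\|(G-I)_{JJ}\|\le1/8$, the filter is $s$-admissible. Sum the failure probabilities with (5). ∎

### 5.5. Proof of Theorem 4

**Lower bound.** Let $L\ge2$ and $t=\lfloor s/L\rfloor$. The case $t=0$ is trivial. If $t\ge n$, the kernel of $\Psi$ contains a nonzero $s$-sparse vector, so $R_0(s)=\infty$. Otherwise put $r^2=\kappa_t$.

For a uniform $s$-subset $S$, let $\Pi_S$ be the orthogonal projection onto

$$\{v:\operatorname{supp}v\subset S,\ u_i^t\Psi v=0\text{ for }i\le t\}.$$

Put $V=\Pi_Sg$, with $g$ standard Gaussian, and $\alpha=rV/\sqrt s$.

The rank of $\Pi_S$ is at least $s/2$, so at least $s/3$ of its diagonal entries are at least $1/4$. Each of these coordinates has $\mathbb P(|V_j|\ge1/4\mid S)\ge0.6$. Hence $V$ satisfies the assumption of Lemma 1. Also $\Pi_S$ is dominated by the coordinate projection onto $S$, so $\mathbb E\alpha\alpha^t\preceq(r^2/p)I$.

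The first $t$ coordinates of $Z$ in the basis $(u_i)$ are pure noise. Put $x_i=r^2/\gamma_i$ and $y_i=\|\Psi^tu_i\|^2/p$. The capacity bound for Gaussian channels and the inequality $\log(1+xy)\le\log(1+x)+xy/(1+x)$ give

$$2\,\mathcal I(\alpha;Z)\le\sum_{i>t}\log(1+x_iy_i)\le h_t+\frac1p\sum_j\Psi_j^tQ\Psi_j,\qquad Q=\sum_{i>t}\frac{x_i}{1+x_i}u_iu_i^t .$$

Here $\|Q\|\le1$ and $\operatorname{tr}Q\le h_t$. By Lemma 2, $\mathcal I(\alpha;Z)\le Ch_t$ for all $(\Psi,\Gamma)$ outside an event of probability $4e^{-3h_t}$. By (2), this is below $h_s/20$ when $L$ is large. Lemma 1 then gives $R_0(s)\ge\kappa_t/640$.

**Upper bound.** Let $k=Ls\le p$. We may assume $k<n$. Put

$$q_i=\frac{\kappa_k}{\max(\gamma_i,\gamma_k)},\qquad\bar q=\frac{\kappa_k}{\gamma_k},\qquad Q=\sum_iq_iu_iu_i^t\preceq\kappa_k\Gamma^{-1}.$$

By the definition of $\kappa_k$ and the inequality $x\le(1+x)\log(1+x)$,

$$\prod_i(1+q_i)=(1+\bar q)^ke^{h_k},\qquad\operatorname{tr}Q\le2(1+\bar q)h_k .$$

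By Lemma 2, outside an event of probability $4e^{-3h_s}$,

$$\|Q^{1/2}\Psi v\|^2\le C(1+\bar q)h_k\|v\|^2\quad\text{for all $2s$-sparse }v.\tag{9}$$

Now fix a $2s$-sparse unit vector $v$. We claim that

$$\mathbb P\big(\|Q^{1/2}\Psi v\|^2\le h_k/8\big)\le2\,\mathbb P\Big(\sum_iq_ig_i^2\le h_k/2\Big)\le2e^{-h_k/4}(1+\bar q)^{-k/2}.$$

The first inequality is immediate for a Gaussian design. In Model (a) it follows from $\|\Psi v\|^2\ge n/2$, the independence of $g/\|g\|$ and $\|g\|$, and $\mathbb P(\|g\|^2\le2n)\ge1/2$. The second is Markov's inequality applied to $\exp(-\frac12\sum_iq_ig_i^2)$.

Take a net of mesh $c(1+\bar q)^{-1/2}$ on the unit sphere of each support of size $2s$. These nets have at most $e^{Ch_s}(1+\bar q)^s$ points in total, where $c$ and $C$ do not depend on $L$. For large $L$, (2) and a union bound show that every net point has $\|Q^{1/2}\Psi v\|^2>h_k/8$, outside an event of probability $e^{-3h_s}$. With (9) and $c$ small, this extends to

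$$\|\Gamma^{-1/2}\Psi v\|^2\ge\frac{h_k}{32\kappa_k}\|v\|^2\quad\text{for all $2s$-sparse }v.\tag{10}$$

Let $\hat\alpha$ minimize $\|\Gamma^{-1/2}(Z-\Psi a)\|$ over $s$-sparse $a$. Comparing its objective with that of $\alpha$ gives

$$\|\Gamma^{-1/2}\Psi(\hat\alpha-\alpha)\|\le2\max_{\#J\le2s}\|P_J\Gamma^{-1/2}\eta\|,$$

where $P_J$ projects onto the span of the whitened columns in $J$. By chi-square tail bounds and a union bound, the right side has second moment at most $Ch_s$. Then (10) gives $R_0(s)\le C\kappa_k$.

The three exceptional events have total probability at most $9(ep)^{-3}\le p^{-2}$. ∎
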